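# The Price of Automating the Selection of Proxy Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy variables allow causal effects to be estimated despite unmeasured confounders, and recent work shows that in linear models the observed distribution can reveal which proxies are valid. The existing procedures search over subsets of variables, and their guarantees are asymptotic. In this paper, we study how much data and computation the task requires. We consider $p$ candidate proxies joined by an arbitrary causal graph, $q$ confounders with randomly perturbed loadings, and $q+s$ valid proxies of each kind.

For Gaussian data, we first show that choosing among $N$ candidate proxy pairs costs a factor $N^{2/s}$ in sample size, and that this exponent is sharp. Under the identifiability condition of Xie et al. (2024), where $s=1$, every method needs order $p^{2q+2}$ samples, even on a star-shaped graph with random coefficients. A larger surplus $s$ makes the sample size polynomial, but a polynomial-time estimator would yield an efficient quantum algorithm for worst-case lattice problems.

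We then show that both barriers disappear if the unconfounded part of the treatment has nonzero kurtosis. For this case we give a polynomial-time estimator with error $\mathrm{poly}(p)/\sqrt n$. It needs one valid proxy and $q$ variables that are not causes of the treatment. It is told neither $q$ nor which variables these are, and the confounders may be arbitrarily dependent.

## 1. Introduction

Unmeasured confounding is a central obstacle to learning causal effects from observational data. Proximal causal learning removes it with two sets of auxiliary variables, the negative control exposures (NCE) and the negative control outcomes (NCO) (Kuroki & Pearl, 2014; Miao et al., 2018; Tchetgen Tchetgen et al., 2020). Their validity is a statement about a variable that is never observed, so it is usually argued from subject knowledge.

Several authors have tried to replace this knowledge by data. Kummerfeld et al. (2022) find proxies of one confounder by tetrad tests, and Ying et al. (2025) give a nonlinear tetrad constraint. Rakshit et al. (2025) and Yu et al. (2025) tolerate invalid proxies when enough candidates are valid.

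Xie et al. (2024) treat a linear model with $q$ confounders and many causally related treatments, any of which may be a proxy for another. Their Proxy-Rank algorithm works from covariances when there are $q+1$ valid proxies of each kind. Their Proxy-GIN algorithm needs $q$ of each kind and non-Gaussian noise. Both take $q$ as input, enumerate about $p^{2q}$ subsets of the $p$ candidates, and are proved correct in the large-sample limit.

This leaves open whether automatic selection is affordable. A worst-case analysis is uninformative, because nearly unfaithful models rule out uniform consistency (Robins et al., 2003). Assuming a fixed margin can exclude most parameters (Uhler et al., 2013). We therefore use smoothed analysis (Spielman & Teng, 2004): the model is arbitrary, except that the confounder loadings are randomly perturbed. Our contributions are as follows.

1. We prove an unconditional lower bound for Gaussian data. With $q+s$ valid proxies of each kind, and $q,s$ fixed, learning even the sign of the effect takes order $p^{2+2q/s}$ samples (Theorem 1).
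2. We prove an upper bound for every causal graph, with no faithfulness assumption. It shows that the price of choosing among $N$ pairs is $N^{2/s}$, in contrast with the $\log N$ familiar from model selection (Theorem 2).
3. We show that a large surplus of proxies repairs the sample size but, under a standard lattice assumption, not the running time (Theorem 3).
4. We give an estimator based on fourth-order cumulants whose time and sample size are polynomial, with exponents independent of $q$. It examines the candidates one at a time (Theorem 4).

The last result has several predecessors. Kivva et al. (2023) and Tramontano et al. (2025) identify effects from one *known* proxy. The latter allow several independent confounders by raising the cumulant order with their number. If all sources are independent and non-Gaussian, one can also combine overcomplete independent component analysis (Salehkaleybar et al., 2020) with efficient tensor decomposition (Goyal et al., 2014; Bhaskara et al., 2014). Tramontano et al. (2024) allow general confounding when the graph is known. Theorem 4 needs no known proxy, no known graph, and no independence among the confounders, and only the treatment has to be non-Gaussian.

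## 2. Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_j(M)$ for the $j$-th largest singular value of $M$, and $\operatorname{cum}$ for a joint cumulant. A random vector or matrix is **$\alpha$-smoothed** if it is a fixed array plus independent $\mathcal N(0,\alpha^2)$ entries. The letters $c,C$ denote positive absolute constants that may change between statements. All proofs are in Appendix B.

### 2.2 Proximal Causal Learning

Let $T$ be the treatment of interest, $Y$ the outcome, $X_1,\dots,X_p$ the remaining treatments, and $U\in\mathbb R^q$ the unmeasured confounders. Let $\beta$ be the total effect of $T$ on $Y$. In a linear model, $Y-\beta T$ is the potential outcome under $T=0$.

**Definition 1 (Valid pair).** Disjoint sets $Z,W\subseteq\{1,\dots,p\}$, each with $k$ elements, form a *valid pair of size $k$* if
$$(T,X_Z)\perp\!\!\!\perp Y-\beta T\mid U\qquad\text{and}\qquad (T,X_Z)\perp\!\!\!\perp X_W\mid U.$$
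Here $Z$ is the NCE, $W$ is the NCO, and $s=k-q$ is the *surplus*.

This is Definition 1 of Xie et al. (2024) together with latent ignorability, $T\perp\!\!\!\perp Y-\beta T\mid U$, which the back-door step in the proof of their Proposition 2 uses. Their Assumption 3 corresponds to $s=1$. They show that rank constraints cannot certify a pair when $s=0$.

### 2.3 Model Definition

The observed vector $O=(T,Y,X_1,\dots,X_p)^\top$ has dimension $d=p+2$ and satisfies
$$O=\mathbf BO+\mathbf CU+\varepsilon .$$
The matrix $\mathbf B$ is supported on an unknown directed acyclic graph in which $Y$ has no children. The components of $\varepsilon$ are mutually independent, and $\varepsilon$ is independent of $U$. All variables are centered, and $\operatorname{Cov}(U)=I$. The components of $U$ need not be independent.

Let $\xi$ be the vector of standardized noise terms. Solving the equations gives
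$$O=H\xi+\Lambda U,\qquad \Lambda=(I-\mathbf B)^{-1}\mathbf C. \tag{1}$$
We write $H_i$ for column $i$ of $H$, $\lambda_v^\top$ for row $v$ of $\Lambda$, and $O^\circ=H\xi$ for the unconfounded part of $O$.

**Assumption 1 ($K$-regular model).** For some $K\ge2$:

- (a) every $\xi_i$, and every $u^\top U$ with $\|u\|=1$, has sub-Gaussian norm at most $K$;
- (b) the rows of $H$ have norm at most $K$, and $\operatorname{Var}(T^\circ)\ge K^{-2}$;
- (c) $\Lambda$ is $\alpha$-smoothed with $1/K\le\alpha\le1$, and the rows of $\mathbb E\Lambda$ have norm at most $K$.

Everything else is fixed before $\Lambda$ is drawn. Probabilities refer to $\Lambda$ and the sample together. Under latent ignorability, $\beta=\operatorname{Cov}(T^\circ,Y^\circ)/\operatorname{Var}(T^\circ)$, so $|\beta|\le K^2$.

**Goal:** Given $\tau,\delta\in(0,1)$ and $n$ independent copies of $O$, output $\hat\beta$ with $|\hat\beta-\beta|\le\tau$ with probability at least $1-\delta$, without being told which proxies are valid.

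**Remark 1.** Part (c) is a quantitative form of the usual assumption of generic loadings. The edge coefficients among observed variables are not perturbed. They may cancel exactly, and an invalid proxy may be arbitrarily close to valid.

## 3. The Cost of Selection with Second-Order Statistics

### 3.1 A Lower Bound on the Sample Size

Our hard instances are *star models*:
$$T=\lambda_T^\top U+h_T\xi_T,\qquad Y=\lambda_Y^\top U+h_Y\xi_T+\xi_Y,\qquad X_j=\lambda_j^\top U+h_j\xi_T+\xi_j. \tag{2}$$
Here $h_T\neq0$, and all entries of $U$, $\xi$ and $\Lambda$ are independent standard normal. Eliminating $\xi_T$ shows that every observed edge leaves $T$. The edge into $X_j$ has coefficient $h_j/h_T$, and $\beta=h_Y/h_T$. A disjoint pair $(Z,W)$ is valid exactly when $h_j=0$ for all $j\in W$. Wang et al. (2017) study models of this form and relate them to robust regression.

**Definition 2 (Star ensemble).** Let $q,s\ge1$, $k=q+s$ and $p\ge2k$. Fix a set $Z$ of size $k$, and draw $W$ uniformly among the $k$-subsets of its complement. In (2), set $h_j=0$ for $j\in W$, and let all other $h_v$ be independent standard normal.

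Given $W$, the free structural coefficients have a joint density, and the unit noise variances are only a choice of scale. Almost every model in the ensemble is therefore rank-faithful and meets the conditions under which Proxy-Rank is correct.

***A Motivating Example:*** Take $q=s=1$. The covariance matrix determines the points $(\lambda_j,h_j)$ in the plane only up to a common orthogonal transformation. The two valid NCOs lie on one line through the origin, and finding that line reveals $\beta$. But among $p$ random directions, the closest two differ by an angle of order $p^{-2}$. Each direction is estimated to accuracy $n^{-1/2}$, so we should expect to need $n\approx p^4$.

In higher dimensions this becomes a search for a hidden hyperplane, as in robust subspace recovery (Hardt & Moitra, 2013). The next theorem shows that no procedure avoids the resulting cost.

**Theorem 1 (Lower bound).** *In the star ensemble, let $\hat S\in\{-1,1\}$ be computed from $n$ observations by any procedure, which may know $Z$ and the ensemble. Then*
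$$\Pr(\hat S=\operatorname{sign}\beta)\le\frac12+\frac1{2\sqrt{q+1}}+\frac{3k\,(2n+2q+4)^{s/(4k)}}{\sqrt{q(p-k)}}.$$

### 3.2 Algorithm

For disjoint $k$-sets $Z,W$ and a trial effect $b$, define the $(k+1)\times(k+1)$ matrix
$$\Gamma_{Z,W}(b)=\operatorname{Cov}\big((T,X_Z),\,(Y-bT,X_W)\big).$$
It has rank at most $q$ when the pair is valid and $b=\beta$. This merges the two rank constraints in rule $\mathcal R2$ of Xie et al. (2024). Let $\hat\Gamma$ be its sample version.

> **Min-Rank algorithm**
>
> 1. Take as input $q$, $K$, and a list of $N$ pairs of disjoint $k$-sets, fixed in advance.
> 2. Minimize $\sigma_{q+1}(\hat\Gamma_{Z,W}(b))$ over the listed pairs and over $|b|\le K^2$.
> 3. Output a minimizing $b$ as $\hat\beta$.

The analysis rests on the following bound for the chance of a spurious near-deficiency in rank.

**Lemma 1.** *Let $t\ge1$ be an integer, $m=q+t$, and $\alpha\le1$. Let $F$ be an $\alpha$-smoothed $m\times q$ matrix, and let $F'$ be an $m\times q$ matrix that is $\alpha$-smoothed conditionally on $F$. Let $D$ be a fixed $m\times m$ matrix with first column $u\ne0$, and put $\Gamma=D+FF'^\top$. For $L\ge1$, $0<\theta<1$ and $\epsilon>0$,*
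$$\Pr\big(\sigma_{q+1}(\Gamma)\le\epsilon,\ \|F\|\le L,\ \|\Gamma\|\le L\big)\le q\Big(\frac t\theta\Big)^3\Big(\frac{3q^5L^2\epsilon}{\alpha^3\|u\|}\Big)^{t-\theta}.$$

**Theorem 2 (Upper bound).** *Suppose Assumption 1 holds and the list contains a valid pair of size $k=q+s$, with $s\ge1$. Put $\ell=kK\log(p+2)/(\tau\delta)$. Then Min-Rank achieves the Goal whenever*
$$n\ge \ell^{C}N^{2/s}.$$

**Corollary 1 (Price of automation).**

- *(i) Fix $q$ and $s$. In the star ensemble, the sample size needed to find the sign of $\beta$ with probability $0.9$ is $p^{2+2q/s}$, up to powers of $\log p$. Hence the exponent $2/s$ in Theorem 2 cannot be lowered by any method.*
- *(ii) For all $1\le s\le q$, that sample size is at least $\frac12(cp/q)^{2+2q/s}-q-2$. Conversely, $\ell^C(ep/q)^{4+4q/s}$ samples achieve the Goal in every $K$-regular model containing an unknown valid pair of size $q+s$.*

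**Remark 2.** The difficulty does not come from weak proxies. If the valid pair is known, then $N=1$, and a number of samples polynomial in $k$ and $\log p$ suffices in the same ensemble. For this reason the lower bound also applies to finding $W$, up to that additive term.

### 3.3 A Computational Barrier

When $s\ge q$, Theorem 2 gives a polynomial sample size even if all pairs are listed. The search remains expensive, and we now show that this is inherent.

For a unit vector $w\in\mathbb R^m$, $\gamma=2\sqrt m$ and $\omega\in(0,1)$, let $\mathcal H_w$ be the distribution with density proportional to
$$e^{-\pi\|y\|^2}\sum_{z\in\mathbb Z}e^{-\pi(z-\gamma w^\top y)^2/\omega^2}.$$
This is the homogeneous continuous learning-with-errors distribution of Bruna et al. (2021).

**Assumption 2.** For every constant $b>0$ and $\omega=m^{-b}$, no randomized polynomial-time algorithm with access to samples distinguishes $\mathcal H_w$, for uniform $w$, from $\mathcal N(0,I/2\pi)$ with advantage greater than $1/2$ for all large $m$.

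Bruna et al. prove that a violation would give polynomial-time quantum algorithms approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. Gupte et al. (2024) use related reductions for sparse regression.

**Theorem 3 (Hardness).** *Fix an integer $a\ge2$. Consider the $K$-regular Gaussian models with $p=(q+1)^a$ that contain a valid pair of size $k=\lfloor p/(8\sqrt{q+1})\rfloor$. Under Assumption 2, no algorithm achieves the Goal on all of them in time polynomial in $p$, $K$, $1/\tau$ and $1/\delta$.*

For large $q$ these models have $s\ge q$, so polynomially many samples do contain the answer.

**Remark 3.** Theorems 1 and 3 persist if independent uniform noise is added to $Y$ and to every $X_j$, since a procedure could add that noise itself. Non-Gaussian proxies and outcomes are therefore not enough to remove the barriers.

## 4. Efficient Selection with Higher-Order Statistics

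### 4.1 Identification from One Candidate at a Time

**Assumption 3.**

- (a) $T\perp\!\!\!\perp Y-\beta T\mid U$, and $T\perp\!\!\!\perp X_{j^*}\mid U$ for at least one unknown index $j^*$.
- (b) At least $q$ observed variables other than $T$ are not ancestors of $T$.
- (c) $|\operatorname{cum}(T^\circ,T^\circ,T^\circ,T^\circ)|\ge1/K$.

Parts (a) and (b) hold whenever the graph entails a valid pair of size $q$. They require much less, since the variables in (b) may be invalid proxies or $Y$ itself.

For each observed variable $v$, define the symmetric $d\times d$ matrix $M_v$ by
$$(M_v)_{ab}=\operatorname{cum}(T,O_v,O_a,O_b).$$
We write $M_j$ when $O_v=X_j$.

***A Motivating Example:*** Consider (2) with $q=1$, but let $U$ and $\xi_T$ have nonzero kurtosis. If $X_j$ is a valid NCO, it shares only $U$ with $T$, so $M_j$ is a multiple of $\Lambda\Lambda^\top$. For $y\in\ker M_j$, the combination $y^\top O$ is then free of $U$, and
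$$y^\top M_Yy=\beta\;y^\top M_Ty. \tag{3}$$
If $X_j$ is a child of $T$, then $M_j$ gains a second term, from $\xi_T$. Its kernel shrinks, and $y^\top O$ is free of both $U$ and $\xi_T$. Equation (3) still holds, but now reads $0=0$. Thus an invalid candidate gives an uninformative equation and never a wrong one.

For general $q$, let $A(x)$ be the symmetric $q\times q$ matrix with entries
$$A(x)_{ab}=\operatorname{cum}(\lambda_T^\top U,\,x^\top U,\,U_a,\,U_b).$$
It is linear in $x$. Let $M_v^\circ$ be defined like $M_v$, with $O^\circ$ in place of $O$.

**Lemma 2.** *Under Assumptions 1 and 3, $M_v=M_v^\circ+\Lambda A(\lambda_v)\Lambda^\top$. Moreover:*

- *(i) $M_Y-\beta M_T=\Lambda A(\mu)\Lambda^\top$, where $\mu=\lambda_Y-\beta\lambda_T$;*
- *(ii) $M_{j^*}^\circ=0$;*
- *(iii) there is an orthogonal projection $\Pi$ of rank at least $q$, not depending on $\Lambda$, such that $\Pi M_v^\circ=0$ for all $v$.*

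By (iii), $M_jy=0$ almost surely forces $A(\lambda_j)\Lambda^\top y=0$. The matrix $A(\lambda_j)$ may be singular, so $y^\top O$ need not be free of $U$.

Equation (3) survives because of a classical fact: in a linear space of matrices, every element maps the kernel of an element of maximal rank into its range (Flanders, 1962). We need a stable version, with no assumption on the eigenvalues.

**Lemma 3.** *Let $A$ be any linear map from $\mathbb R^q$ to the real symmetric $q\times q$ matrices. Fix $\mu\in\mathbb R^q$ and $\eta>0$, and let $x$ be $\alpha$-smoothed. With probability at least $1-\delta$, simultaneously for all $z\in\mathbb R^q$,*
$$|z^\top A(\mu)z|\le\frac{4q^3\|\mu\|}{\alpha\delta}\Big(\frac{\|A(x)z\|^2}{\eta}+\eta\|z\|^2\Big).$$

### 4.2 Algorithm

Every approximate null vector of every $M_j$ satisfies (3) approximately. It is therefore enough to select the most informative one.

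> **Proxy-Cumulant algorithm**
>
> 1. Compute the plug-in estimates $\hat M_T,\hat M_Y,\hat M_1,\dots,\hat M_p$.
> 2. For each $j$, maximize $|y^\top\hat M_Ty|$ subject to $y^\top(I+n\hat M_j^2)y\le1$. Select the index with the largest maximum, and let $\hat y$ be a maximizer for it.
> 3. Output $\hat\beta=\hat y^\top\hat M_Y\hat y\,/\,\hat y^\top\hat M_T\hat y$, or NA if the denominator is zero.

**Theorem 4 (Correctness).** *Suppose Assumptions 1 and 3 hold and $n\ge(pK/\delta)^C$. With probability at least $1-\delta$, Proxy-Cumulant satisfies*
$$|\hat\beta-\beta|\le\frac{(pK/\delta)^C}{\sqrt n}.$$
*The constant $C$ does not depend on $q$, the graph, or the law of $U$.*

Step 1 takes $O(np^3)$ operations. Step 2 consists of $p$ symmetric generalized eigenvalue problems of size $p+2$. The algorithm has no tuning parameter and does not use $q$.

In particular, replace the Gaussian variable $\xi_T$ in the star ensemble by a standardized uniform variable. The graph, the effect and the covariance matrix are unchanged. Yet for $s=1$ the required sample size falls from at least order $(cp/q)^{2q+2}$ to a fixed polynomial in $p$.

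## 5. Conclusion

Covariances can identify valid proxies, but using them is costly. For Gaussian data the sample size grows exponentially in the ratio of confounders to surplus proxies, and the computation remains hard, under a lattice assumption, when the surplus is large. Kurtosis in the treatment removes both costs. One valid proxy then suffices, and the search over subsets becomes a sequence of eigenvalue problems.

## A. Discussion and Further Work

The exponent of $N$ in Theorem 2 is sharp, but the list that attains it has a known NCE set. When both sets are unknown, Corollary 1(ii) determines the exponent of $p$ only within a factor of two.

We have not optimized the absolute exponents $C$, and we report no experiments. Both upper bounds assume latent ignorability, so they do not cover an unknown observed treatment that confounds $T$ and $Y$.

If the fourth cumulant of $T^\circ$ vanishes but its $r$-th cumulant is bounded away from zero for some $r>4$, one can use $r-3$ copies of $T$ in the definition of $M_v$. The proof of Theorem 4 is unchanged, with constants depending on $r$.

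## B. Proofs

We use standard Gaussian concentration and Bernstein's inequality (Vershynin, 2018). In particular, an $n\times m$ standard Gaussian matrix $V$ satisfies $\mathbb E\|V\|^2\le(\sqrt n+\sqrt m)^2+1$. We also use two published theorems.

**Darmois–Skitovich theorem** (Darmois, 1953; Skitovich, 1953). If the $\xi_i$ are independent and $\sum_i a_i\xi_i$ is independent of $\sum_i b_i\xi_i$, then $\xi_i$ is Gaussian whenever $a_ib_i\ne0$.

**Carbery–Wright inequality** (Carbery & Wright, 2001). If $f\neq0$ is a polynomial of degree at most two and $g$ is a standard Gaussian vector, then $\Pr\big(|f(g)|\le x\,(\mathbb Ef(g)^2)^{1/2}\big)\le C\sqrt x$ for all $x>0$.

For a matrix $F$ with $q$ columns, let $F_i$ be column $i$, let $F_{-i}$ consist of the other columns, and let $S_i$ be their span. Every unit vector has a coordinate of modulus at least $q^{-1/2}$, so
$$\sigma_q(F)\ge q^{-1/2}\min_i\operatorname{dist}(F_i,S_i). \tag{4}$$
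This gives the following standard estimate (cf. Rudelson & Vershynin, 2009).

**Lemma 4.** *Let $t\ge1$ be an integer.*

- *(a) An $\alpha$-smoothed vector lies within distance $x$ of a fixed subspace of codimension at least $t$ with probability at most $(x/\alpha)^t$.*
- *(b) An $\alpha$-smoothed $m\times q$ matrix $F$ with $m\ge q+t-1$ satisfies $\Pr(\sigma_q(F)\le x)\le(q^{3/2}x/\alpha)^t$.*

*Proof.* For (a), take $t$ orthonormal directions perpendicular to the subspace. The corresponding coordinates are independent, and each lies in $[-x,x]$ with probability at most $x/\alpha$. For (b), combine (4), part (a) and a union bound over $i$. ∎

### B.1 Proof of Theorem 1

We use the second-moment method (Ingster & Suslina, 2003). Put $p_0=p-k$.

**Step 1: a more informative experiment.** Draw an independent Haar orthogonal matrix $R$ of size $q+1$. Set $f_v=R(\lambda_v^\top,h_v)^\top$, and let $w$ be the last column of $R$. Let $V$ be the $n\times(q+1)$ matrix whose rows are the sampled values of $R(U^\top,\xi_T)^\top$.

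Then $w$ is uniform on the sphere, and $V$ is standard Gaussian and independent of $(w,W,(f_v))$. Given $(w,W)$, the $f_v$ are independent, with law $\mathcal N(0,I-ww^\top)$ for $v\in W$ and $\mathcal N(0,I)$ otherwise. The data column of $T$ is $Vf_T$. Every other column is $Vf_v$ plus independent $\mathcal N(0,I_n)$ noise. Finally,
$$\operatorname{sign}\beta=\psi(w):=\operatorname{sign}\big((f_T^\top w)(f_Y^\top w)\big).$$

Reveal $V$, $f_T$, $f_Y$ and $(f_j)_{j\in Z}$, and condition on them. They are jointly independent of $(w,W)$. Put $\eta=1/\|V\|$. For $j\notin Z$, also reveal
$$y_j=(f_j+\eta g_j)/\sqrt{1+\eta^2},$$
where the $g_j$ are independent standard Gaussian vectors. Column $j$ of the data can be simulated by adding $\mathcal N(0,I-\eta^2VV^\top)$ noise to $V(f_j+\eta g_j)$. It therefore suffices to bound randomized procedures based on the $y_j$.

Put $\nu^2=1/(1+\|V\|^2)$ and $\theta=1-\nu^2$. Given $(w,W)$, the $y_j$ are independent, with law $\mathcal N(0,I-\theta ww^\top)$ for $j\in W$ and $\mathcal N(0,I)$ otherwise.

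**Step 2: reduction to a second moment.** Let $\mathbb E_0$ refer to independent standard Gaussian $y_j$. Let $L_w$ be the likelihood ratio of the law of $(y_j)$ given $w$ to this null law. If $r_w$ is the density ratio of $\mathcal N(0,I-\theta ww^\top)$ to $\mathcal N(0,I)$, a Gaussian integral gives
$$\mathbb E_0[r_wr_{w'}]=\big(1-\theta^2(w^\top w')^2\big)^{-1/2}=:\rho\ge1.$$
Hence $\mathbb E_0[L_wL_{w'}]=\mathbb E_J\,\rho^J\ge1$, where $J=|W\cap W'|$ for an independent copy $W'$ of $W$.

For independent uniform $w,w'$ and real $j\ge0$, define $I_j=\mathbb E\rho^j$. Put $\chi^2=\mathbb E_J I_J-1$. By Cauchy–Schwarz and $|\psi|\le1$,
$$\mathbb E[\hat S\psi(w)]\le|\mathbb E_w\psi|+\Big(\mathbb E_0\big(\mathbb E_w[(L_w-1)\psi(w)]\big)^2\Big)^{1/2}\le|\mathbb E_w\psi|+\chi. \tag{5}$$

**Step 3: bounding $\chi$.** Let $\varphi=\arccos|w^\top w'|$. Its density on $[0,\pi/2]$ is proportional to $\sin^{q-1}\varphi$. It is at most $q\sin^{q-1}\varphi$, because $\int_0^{\pi/2}\sin^{q-1}\varphi\cos\varphi\,d\varphi=1/q$. Also $\rho\le1/\max(\sin\varphi,\nu)$.

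Let $\mathrm B$ be the beta function. Since $x\,\mathrm B(x,\frac12)=\sqrt\pi\,\Gamma(x+1)/\Gamma(x+\frac12)$ is increasing,
$$I_{q/2}\le\mathbb E\sin^{-q/2}\varphi=\frac{\mathrm B(q/4,1/2)}{\mathrm B(q/2,1/2)}\le2.$$
Convexity in $j$ gives $I_j-1\le2j/q$ for $j\le q/2$. At the other end,
$$I_k\le q\int_0^{\pi/2}\max(\sin\varphi,\nu)^{-s-1}d\varphi\le q\nu^{1-s}\int_0^\infty\max(2\varphi/\pi,\nu)^{-2}d\varphi=\pi q\nu^{-s}.$$
Since $\pi q\le2^k$, Jensen's inequality gives $I_j\le I_k^{j/k}\le(2\nu^{-s/k})^j$ for $j\le k$.

We have $\mathbb EJ=k^2/p_0$. For $j>q/2$,
$$\Pr(J=j)\le\binom kj\Big(\frac k{p_0}\Big)^j\le\Big(\frac{2ek^2}{qp_0}\Big)^j.$$
Set $\Theta=k^2\nu^{-s/k}/(qp_0)$. If $\Theta\le1/22$, these bounds give
$$\chi^2\le2\Theta+\sum_{j\ge1}(11\Theta)^j\le24\Theta.$$
By (5), the conditional probability of success is at most $\frac12+\frac12|\mathbb E_w\psi|+3\sqrt\Theta$. If $\Theta>1/22$, this bound exceeds one and holds trivially.

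**Step 4: averaging.** If $x$ is the cosine of the angle between $f_T$ and $f_Y$, then $|\mathbb E_w\psi|=\frac2\pi|\arcsin x|\le|x|$, and $\mathbb E|x|\le(q+1)^{-1/2}$. By Jensen's inequality,
$$\mathbb E\,\nu^{-s/(2k)}\le(1+\mathbb E\|V\|^2)^{s/(4k)}\le(2n+2q+4)^{s/(4k)}.$$
Substituting these two bounds proves the theorem. ∎

### B.2 Proof of Lemma 1

Almost surely $F$ has rank $q$ and $a:=\operatorname{dist}(u,\operatorname{col}F)>0$. Write $F=QR$, where $Q$ has $q$ orthonormal columns. Let $y$ be the unit vector along the component of $u$ perpendicular to $\operatorname{col}F$.

Put $g=D^\top y=\Gamma^\top y$. Its first coordinate is $a$, so $\|g\|\ge a$. Let the columns of $E$ be an orthonormal basis of $g^\perp$, chosen as a function of $F$. Then
$$\begin{pmatrix}y^\top\\Q^\top\end{pmatrix}\Gamma\begin{pmatrix}g/\|g\|&E\end{pmatrix}=\begin{pmatrix}\|g\|&0\\v&RG\end{pmatrix},\qquad G=R^{-1}Q^\top DE+F'^\top E,$$
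for some vector $v$. Given $F$, the matrix $G$ is $\alpha$-smoothed, of size $q\times(q+t-1)$.

Work on the event $\|F\|,\|\Gamma\|\le L$, and put $f=\sigma_q(RG)$. Writing $^+$ for the pseudoinverse, the block matrix has the right inverse
$$\begin{pmatrix}1/\|g\|&0\\-(RG)^+v/\|g\|&(RG)^+\end{pmatrix}.$$
Its norm is at most $3L/(\|g\|f)$, because $\|g\|,\|v\|,f\le L$. Therefore
$$\sigma_{q+1}(\Gamma)\ge\frac{a\,\sigma_q(F)\,\sigma_q(G)}{3L}. \tag{6}$$

Next, compute in two ways the area spanned by $u$ and $F_i$ after projecting out $S_i$:
$$a\operatorname{dist}(F_i,S_i)=\operatorname{dist}(u,S_i)\operatorname{dist}(F_i,S_i+\mathbb Ru). \tag{7}$$
Let $P_u$ be the projection onto $u^\perp$, and define
$$\rho_{i1}=\sigma_{q-1}(P_uF_{-i}),\qquad\rho_{i2}=\operatorname{dist}(F_i,S_i+\mathbb Ru),\qquad\rho_3=\sigma_q(G),$$
with $\rho_{i1}=1$ if $q=1$. The sine of the angle between $u$ and any nonzero $F_{-i}z$ is $\|P_uF_{-i}z\|/\|F_{-i}z\|\ge\rho_{i1}/L$. So $\operatorname{dist}(u,S_i)\ge\|u\|\rho_{i1}/L$, which is also true for $q=1$. Combining this with (4), (6) and (7),
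$$\sigma_{q+1}(\Gamma)\ge\frac{\|u\|}{3\sqrt q\,L^2}\min_i\rho_{i1}\rho_{i2}\rho_3. \tag{8}$$

Now drop the restriction on the norms. Fix $i$, and expose $F_{-i}$, then $F_i$, then $F'$. Put $\kappa=q^{3/2}/\alpha$. By Lemma 4, each factor $\rho$ in the product satisfies $\Pr(\kappa\rho\le x\mid\text{past})\le x^t$ for all $x>0$. Integrating gives
$$\mathbb E\big[(\kappa\rho)^{-(t-\theta)}\mid\text{past}\big]\le t/\theta.$$
Markov's inequality then yields $\Pr(\kappa^3\rho_{i1}\rho_{i2}\rho_3\le x)\le(t/\theta)^3x^{t-\theta}$. Apply this to (8) and sum over $i$. ∎

### B.3 Proof of Theorem 2

By (1), $\Gamma_{Z,W}(b)=D+FF'^\top$, where:

- $D$ is the corresponding covariance matrix of $O^\circ$, and does not depend on $\Lambda$;
- $F$ has rows $\lambda_T$ and $(\lambda_j)_{j\in Z}$;
- $F'$ has rows $\lambda_Y-b\lambda_T$ and $(\lambda_j)_{j\in W}$.

The sets $Z,W$ are disjoint, so $F,F'$ satisfy the hypotheses of Lemma 1 with $t=s+1$. A valid pair exists, so latent ignorability holds. Thus, for every pair,
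$$|D_{11}|=|\beta-b|\operatorname{Var}(T^\circ)\ge|\beta-b|/K^2. \tag{9}$$

With probability at least $1-\delta/3$, all rows of $\Lambda$ have norm at most $K+\sqrt q+\sqrt{2\log(3d/\delta)}$. On this event, some $L=\ell^{c_1}$ bounds $\|F\|$, $\|\Gamma_{Z,W}(b)\|$ and $\|\partial_b\Gamma_{Z,W}(b)\|$ for all pairs and all $|b|\le K^2$.

Given such a $\Lambda$, apply Bernstein's inequality to the $d^2$ sample covariances. With probability at least $1-\delta/3$, uniformly over the pairs and $b$,
$$\|\hat\Gamma_{Z,W}(b)-\Gamma_{Z,W}(b)\|\le\epsilon:=\ell^{c_2}/\sqrt n.$$
Here $c_1,c_2$ are absolute constants, and we may assume $\epsilon\le1$.

The valid pair with $b=\beta$ has objective at most $\epsilon$. Hence the selected pair satisfies $\sigma_{q+1}(\Gamma_{Z,W}(\hat\beta))\le2\epsilon$.

Fix an $(\epsilon/L)$-net inside $\{b:|b|\le K^2,\ |b-\beta|\ge\tau\}$ with at most $4K^2L/\epsilon$ points. If $|\hat\beta-\beta|>\tau$, then $\sigma_{q+1}(\Gamma_{Z,W}(b))\le3\epsilon$ for some listed pair and some net point $b$.

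Take $\theta=1/(2+\log N)\le1/2$. By Lemma 1 and (9), this occurs together with the norm bounds with probability at most
$$N\,\frac{4K^2L}{\epsilon}\,q\Big(\frac{s+1}\theta\Big)^3\Big(\frac{9q^5K^5L^2\epsilon}{\tau}\Big)^{s+1-\theta}\le N\,(\ell^{c_3}\epsilon)^{s-\theta}.$$
The constant $c_3$ is absolute, because $\log N\le2k\log p$ and $s+2-\theta\le5(s-\theta)$.

The right side is at most $\delta/3$ once $\ell^{c_3}\epsilon\le(\delta/3)^2N^{-1/(s-\theta)}$. Our choice of $\theta$ gives $N^{1/(s-\theta)}\le e^2N^{1/s}$. So $n\ge\ell^CN^{2/s}$ suffices. ∎

### B.4 Proof of Corollary 1

Since $\frac12+\frac1{2\sqrt2}<0.86$, Theorem 1 shows that success probability $0.9$ requires
$$2n+2q+4\ge\big(c\,q(p-k)/k^2\big)^{2k/s}.$$
This gives the lower bound in (i). If $s\le q$, then $q(p-k)/k^2\ge p/(8q)$, which gives the lower bound in (ii).

For the upper bound in (i), condition on $W$ and $h$. With probability at least $0.97$, the model is $K$-regular with $K=C\sqrt{\log p}$ and has $|\beta|>0.01$. Apply Theorem 2 with $\tau=0.01$, $\delta=0.05$, and the $N=\binom{p-k}k$ pairs whose first set is $Z$. For fixed $q$ and $s$, $N^{2/s}$ has order $p^{2+2q/s}$.

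For the upper bound in (ii), list all pairs, so that $N\le(ep/k)^{2k}$. ∎

### B.5 Proof of Theorem 3

Suppose such an estimator exists, and put $m=q+1$. We construct a distinguisher.

**The construction.** Given samples $y_0,y_1,\dots,y_p\in\mathbb R^m$, set $f_j=\sqrt{2\pi}\,y_j$ for $j\ge1$. Draw a standard Gaussian vector $f_T$ and a standard Gaussian $m\times m$ matrix $G$, with rows $g_i^\top$. For each $i\le m$, run the estimator on fresh observations of
$$T=f_T^\top V,\qquad Y=g_i^\top V+\xi_Y,\qquad X_j=f_j^\top V+\xi_j,$$
where $V\in\mathbb R^m$ and the noise terms are standard Gaussian. Use $K=m$, $\tau=m^{-5}$ and $\delta=1/(100m)$, and stop each run at its time bound. Each run reads at most $n=\mathrm{poly}(m)$ observations, and this polynomial does not depend on $\omega$.

Collect the outputs in $\hat b\in\mathbb R^m$. Let $\hat w$ be the normalization of $G^{-1}\hat b$, or any fixed unit vector if this is undefined. Accept if $\gamma\hat w^\top y_0$ is within $0.1$ of an integer.

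**Under the null law.** The variable $\gamma\hat w^\top y_0$ has law $\mathcal N(0,\gamma^2/2\pi)$. The acceptance probability therefore tends to $0.2$.

**Under $\mathcal H_w$.** The projection of $y_j$ onto $w^\perp$ is Gaussian with covariance $I/2\pi$ on that subspace, and is independent of $w^\top y_j$. Completing the square gives
$$w^\top y_j=\frac{\gamma z_j}{\gamma^2+\omega^2}+\zeta_j,$$
where $z_j\in\mathbb Z$ and $\zeta_j$ are independent, with
$$\Pr(z_j=z)\propto e^{-\pi z^2/(\gamma^2+\omega^2)},\qquad\zeta_j\sim\mathcal N\Big(0,\frac{\omega^2}{2\pi(\gamma^2+\omega^2)}\Big).$$

Consider an ideal simulation that uses $f_j-\sqrt{2\pi}\zeta_jw$ in place of $f_j$. Given $w$ and all coefficient vectors of both simulations, the Kullback–Leibler divergence between them, over all runs, is at most $\frac{mn}2\sum_j2\pi\zeta_j^2$. Its mean is at most $mnp\,\omega^2/2$. Choose $\omega=m^{-b}$ with $b$ large enough that this tends to zero. By Pinsker's inequality, we may analyze the ideal simulation at a cost of $o(1)$.

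Condition on $w$, the $z_j$, $h_T=f_T^\top w$ and $Gw$. Each ideal run is then a star model (2). Its treatment noise is $\xi_T=w^\top V$, its confounders are the coordinates of $V$ in $w^\perp$, and $h_j=\sqrt{2\pi}\,\gamma z_j/(\gamma^2+\omega^2)$. Its loadings are independent standard normal. Its effect is coordinate $i$ of $Gw/h_T$.

With probability $1-o(1)$, all these models meet the estimator's requirements:

- They are $m$-regular, by the Gaussian tails of $z_j$, $h_T$ and $Gw$, and because $\Pr(|h_T|<1/m)=o(1)$.
- We have $\Pr(z_j=0)\ge1/(1+\sqrt{\gamma^2+\omega^2})\ge1/(4\sqrt m)$. By Chebyshev's inequality, at least $k$ of the $h_j$ vanish. So a valid pair of size $k$ exists.

By a union bound over the runs, $\|\hat b-Gw/h_T\|\le\sqrt m\,\tau$ with probability at least $0.99-o(1)$. By Lemma 4, $\|G^{-1}\|\le m^2$ with probability $1-o(1)$. On these events $\|h_TG^{-1}\hat b-w\|\le m^{-3/2}$, so $\hat w$ is within $2m^{-3/2}$ of $w$ or $-w$.

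Finally, $\|y_0\|=O_P(\sqrt m)$ and $\gamma w^\top y_0-z_0=O_P(\omega)$. The acceptance probability is therefore at least $0.99-o(1)$. This contradicts Assumption 2. ∎

### B.6 Proof of Lemma 2

Cumulants are multilinear, and they add over independent summands. This gives the stated decomposition. If $\kappa_i$ is the fourth cumulant of $\xi_i$, it also gives
$$M_v^\circ=\sum_i\kappa_iH_{Ti}H_{vi}\,H_iH_i^\top .$$

By Assumption 3(a), $T^\circ$ is independent of $Y^\circ-\beta T^\circ$, and $T^\circ$ is independent of $X_{j^*}^\circ$. The Darmois–Skitovich theorem then gives, for every $i$,
$$\kappa_iH_{Ti}(H_{Yi}-\beta H_{Ti})=0\qquad\text{and}\qquad\kappa_iH_{Ti}H_{j^*i}=0.$$
These identities prove (i) and (ii).

If $H_{Ti}\ne0$, then $i$ is $T$ or an ancestor of $T$. By Assumption 3(b), there are at most $d-q$ such indices. For (iii), let $\Pi$ project onto the orthogonal complement of the corresponding columns $H_i$. ∎

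### B.7 Proof of Lemma 3

The case $\mu=0$ is trivial, so by scaling assume $\|\mu\|=1$. Write $x=x_0+t\mu$ with $x_0\perp\mu$, and condition on $x_0$. The density of $t$ is at most $1/(2\alpha)$. Define the complex symmetric matrix
$$R(t)=\big(A(x_0)+tA(\mu)+\mathrm i\eta I\big)^{-1}.$$
For real $t$ we have $\|\eta R(t)\|\le1$ and $R'(t)=-R(t)A(\mu)R(t)$.

We use the classical observation that a bounded rational function has total variation controlled by its degree. The real and imaginary parts of each entry of $\eta R(t)$ are ratios of real polynomials of degree at most $2q$, with values in $[-1,1]$. Such a function is constant or takes each value at most $2q$ times. Its total variation on $\mathbb R$ is therefore at most $4q$.

Summing over both parts of all $q^2$ entries gives $\int_{\mathbb R}\|\eta R'(t)\|\,dt\le8q^3$. Hence
$$\mathbb E\,\|RA(\mu)R\|\le\frac{4q^3}{\alpha\eta}.$$
By Markov's inequality, $\|RA(\mu)R\|\le4q^3/(\alpha\eta\delta)$ with probability at least $1-\delta$.

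For real $z$, put $\zeta=(A(x)+\mathrm i\eta I)z$. Then $z=R\zeta$, and
$$|z^\top A(\mu)z|=|\zeta^\top RA(\mu)R\,\zeta|\le\|RA(\mu)R\|\big(\|A(x)z\|^2+\eta^2\|z\|^2\big).$$
The claim follows. ∎

### B.8 Proof of Theorem 4

Put $\eta=n^{-1/2}$, and note that $q\le p+1$. Here "polynomial" means bounded by a fixed power of $pK/\delta$.

**Step 1: a good event.** We claim that for a polynomial $P\ge2+|\beta|$, the following hold together with probability at least $1-\delta$.

- (E1) $\|\Lambda\|\le P$ and $\sigma_q(\Pi\Lambda)\ge1/P$.
- (E2) For all $j\le p$ and all $z$, $\ |z^\top A(\mu)z|\le P\big(\|A(\lambda_j)z\|^2/\eta+\eta\|z\|^2\big)$.
- (E3) Some unit vector $y^*$ satisfies $\Lambda^\top y^*=0$ and $|y^{*\top}M_Ty^*|\ge1/P$.
- (E4) $\|\hat M_v-M_v\|\le P\eta$ for all $v$.

It suffices to obtain each with probability at least $1-\delta/4$.

For (E1), use Gaussian concentration, and apply Lemma 4(b) to $\Pi\Lambda$ in an orthonormal basis of the range of $\Pi$.

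For (E2), condition on $\lambda_T$ and $\lambda_Y$. This fixes $A$ and $\mu$, and leaves each $\lambda_j$ $\alpha$-smoothed. Apply Lemma 3 to each $j$ with failure probability $\delta/(8p)$. The factor $\|\mu\|\le(1+K^2)\|\Lambda\|$ is polynomial with probability at least $1-\delta/8$.

For (E3), fix a set $J$ of $q$ coordinates other than $T$, and let $\Lambda_J$ be the corresponding square submatrix. Define $y$ by $y_T=1$, $y_J=-\Lambda_J^{-\top}\lambda_T$, and zero elsewhere. Then $\Lambda^\top y=0$. By Lemma 4(b) and Gaussian concentration, $\|y\|$ is polynomial with probability at least $1-\delta/8$.

Given $\Lambda_J$, the quantity $y^\top M_Ty=y^\top M_T^\circ y$ is a function $f(\lambda_T)$ of degree at most two. By Assumption 3(c),
$$|f(0)|=|\operatorname{cum}(T^\circ,T^\circ,T^\circ,T^\circ)|\ge1/K.$$
Write $\lambda_T=\mathbb E\lambda_T+\alpha g$, and expand $f$ in the orthonormal Hermite polynomials of $g$. At most $(q+1)^2$ of them have degree at most two. The point $\lambda_T=0$ has $\|g\|\le K^2$, so each is at most $1+K^4$ in modulus there. By Cauchy–Schwarz,
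$$(\mathbb Ef^2)^{1/2}\ge\frac1{K(q+1)(1+K^4)}.$$
By the Carbery–Wright inequality, $1/|f(\lambda_T)|$ is polynomial with probability at least $1-\delta/8$. Take $y^*=y/\|y\|$.

For (E4), condition on a $\Lambda$ of polynomial norm. The moments of $O$ up to order eight are then polynomial. By Chebyshev's inequality and a union bound, all sample moments of orders two and four have error at most a polynomial times $\eta$. A fourth cumulant is a fourth moment minus three products of second moments, so (E4) follows.

**Step 2: every feasible vector gives an accurate equation.** Let $j$ be any index, valid or not, and suppose $y^\top(I+n\hat M_j^2)y\le1$. Then $\|y\|\le1$ and $\|\hat M_jy\|\le\eta$. By (E4), $\|M_jy\|\le2P\eta$.

Put $z=\Lambda^\top y$. Lemma 2(iii) gives $\Pi M_jy=\Pi\Lambda A(\lambda_j)z$. So (E1) yields $\|A(\lambda_j)z\|\le2P^2\eta$ and $\|z\|\le P$. By Lemma 2(i) and (E2),
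$$|y^\top(M_Y-\beta M_T)y|=|z^\top A(\mu)z|\le5P^5\eta.$$
Using (E4) once more,
$$|y^\top(\hat M_Y-\beta\hat M_T)y|\le6P^5\eta. \tag{10}$$

**Step 3: the selected equation is informative.** By Lemma 2(ii) and (E3), $M_{j^*}y^*=0$. Thus $\|\hat M_{j^*}y^*\|\le P\eta$, and $y^*/(2P)$ is feasible for the index $j^*$. If $n\ge4P^4$, the maximality of $\hat y$ gives
$$|\hat y^\top\hat M_T\hat y|\ge\frac{1/P-P\eta}{4P^2}\ge\frac1{8P^3}.$$
Dividing (10), at $y=\hat y$, by this bound gives $|\hat\beta-\beta|\le48P^8/\sqrt n$. ∎
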